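# Kernel-Based Reinforcement Learning at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample trajectories are needed to learn to control an unknown nonlinear diffusion with a strongly convex action cost. If the state has dimension $d$ and the drift has smoothness $s$, a kernel-based policy computed from $m$ trajectories per action has regret of order $m^{-s/(s+d)}$, up to a logarithm, whatever the noise level. No algorithm improves on this exponent. It is better than the exponent for estimating the drift, and it requires no margin condition and no uniqueness of optimal routes. The reason is that the noise which corrupts the data also keeps the controller from exploiting the resulting errors. The two effects cancel, and the bias caused by maximization is inversely proportional to the local sample size. We also find the minimax regret as a function of a small noise level: as the noise grows, the regret rises, stays constant, and then falls.

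**Keywords:** Reinforcement Learning, Controlled Diffusion, Kernel Smoothing, Maximization Bias, Bandwidth Selection, Minimax Rate

## 1. Introduction

Most guarantees for reinforcement learning in continuous state spaces are inherited from regression. One bounds the error of an estimated model and charges that error to the policy. Ormoneit and Sen [15] used this approach to prove the consistency of kernel-based reinforcement learning. They observed that reinforcement learning contains regression as a special case, and that maximizing over noisy estimates creates a second kind of bias which changes the best bandwidth. They left open the exact form of this tradeoff, as well as the treatment of dependent transitions.

We answer these questions for controlled diffusions with a strongly convex action cost, learned from whole trajectories. This class includes control-affine systems with quadratic effort and entropy-regularized problems with finitely many actions. For Lipschitz dynamics in $d$ dimensions, the regression argument asks for about $\varepsilon^{-(d+3)}$ trajectories to guarantee regret $\varepsilon$ at all noise levels. We show that about $\varepsilon^{-(d+1)}$ are necessary and sufficient. For smoothness $s$ the number is $\varepsilon^{-1-d/s}$.

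The mechanism is a cancellation. Let $\nu$ be the variance of the noise per unit time, and let $N$ be the number of trajectories under the kernel. The estimated return of a fixed route has an error of variance $\nu/N$. A controller that wants to profit from such errors must change the law of its own path, and each unit of relative entropy costs it a reward of order $\nu$. Its net profit is at most of order $(\nu/N)/\nu=1/N$, however many routes compete.

Nearest-neighbor methods attain the regression rate [18] in discrete-time Lipschitz problems [23], improving on [17]. Faster rates for the regret are known for linear dynamics with quadratic or convex costs [13, 19], and under margin or growth conditions [6, 22]. Christensen and Strauch [3] treat impulse control of a scalar diffusion with unknown drift. Closest in spirit is Mou [14], who obtains rates faster than regression for fine-tuning an elliptic diffusion with known coefficients. In our problem the dynamics are unknown, and no constant may depend on the noise level.

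Several of our tools are borrowed. The link between control effort and relative entropy underlies path-integral control [9, 20]. Bounding a selection bias by relative entropy follows [16] and parallels the annealed bound for directed polymers [4]. The averaging of kernel errors along a single uncontrolled curve was studied in [10]. Our hard instances hide a rewarding trail in noise, an idea related to [1].

Section 2 describes the control problem. Sections 3 and 4 introduce the algorithm and a general bound on its regret. Section 5 contains the main results on optimal rates and bandwidths. Section 6 treats the bias of the value estimate, and Section 7 concludes. Assumptions and proofs are in the Appendix.

## 2. Markov Decision Processes in Continuous Time

The state lives on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, which avoids boundary effects, and time runs over $[0,1]$. Each action $a=1,\dots,M$ has an unknown drift $f_a(t,x)$ and a known reward rate $r_a(t,x)$. The agent combines actions using weights $u$ from a compact convex set $U\subset\mathbb R^M$:

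$$dX_t=f(t,X_t,u_t)\,dt+\sqrt\nu\,dW_t,\qquad f(t,x,u)=\sum_a u_af_a(t,x).\tag{1}$$

Here $W$ is a standard Brownian motion and $0<\nu\le1$. We treat $\nu$ as known, since it can be read off the quadratic variation of any trajectory.

The agent earns reward at rate $\ell(t,x,u)=\sum_a u_ar_a(t,x)-\Omega(u)$, where $\Omega$ is strongly convex, and receives a terminal reward $R(X_1)$. If $U$ is the simplex and $\Omega$ is the negative entropy, this is entropy-regularized control with $M$ actions. The actions need not move the state in every direction.

A policy chooses $u_t$ from the path observed so far. Let $P^u_z$ be the law of the path started at $z=(t,x)$, and let $J^u(z)$ be the expected total reward. The value function solves Bellman's equation

$$\partial_tJ^*+\tfrac\nu2\Delta J^*+\max_{u\in U}\{f\cdot\nabla J^*+\ell\}=0,\qquad J^*(1,\cdot)=R.\tag{2}$$

Write $u^*(t,x)$ for the maximizer and $P^*_z$ for the law it generates. The *gap* $A(t,x,u)$ is the amount by which $u$ falls short of the maximum in (2). Strong convexity and Itô's formula give

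$$A(t,x,u)\ge c\,|u-u^*(t,x)|^2,\qquad J^*(z)-J^u(z)=E^u_z\int_t^1A(\tau,X_\tau,u_\tau)\,d\tau.\tag{3}$$

We assume that the $f_a$ have Hölder smoothness $s\ge1$ in $(t,x)$ and that $|\nabla J^*|\le L$. The second condition holds for a suitable $L$, uniformly in $\nu$, whenever the rewards are Lipschitz in $x$. To see this, use the same control and the same noise from two starting points and apply Gronwall's inequality.

The constants $c,C,C_0,\dots$ depend only on the quantities listed in Appendix A.1. **They never depend on $\nu$, on the sample size, or on the bandwidth.**

## 3. Kernel-Based Reinforcement Learning from Trajectories

For each action $a$ we observe $m$ independent trajectories $X^{a,1},\dots,X^{a,m}$ with drift $f_a$, started uniformly on the torus. Fix a bandwidth $b\le1/4$ with $1/b$ an integer, and put $N=mb^d$.

At each time $\tau$ we form local polynomial weights [5] from the current positions of the trajectories. Let $y_i=(X^{a,i}_\tau-x)/b$, let $\Pi(y)$ be the vector of monomials of degree less than $s$, and let $\phi$ be the mother kernel. The weights are

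$$k^{a,i}_\tau(x)=\frac1N\,\Pi(0)^\top H^{-1}\Pi(y_i)\phi(y_i),\qquad H=\frac1N\sum_i\Pi(y_i)\Pi(y_i)^\top\phi(y_i).$$

For $s=1$ these are the normalized positive weights of [15]. At the rare times when the trajectories are spread too unevenly (Assumption 4), we set all weights to zero.

As in [8], we average displacements rather than successor states:

$$\hat f_a(t,x)=\sum_{i=1}^m\int_0^1K(t,\tau)\,k^{a,i}_\tau(x)\,dX^{a,i}_\tau.\tag{4}$$

Here $K$ is the kernel of the orthogonal projection onto functions that are polynomials of degree less than $s$ on each interval $[jb,(j+1)b)$. For $s=1$ it simply averages over that interval.

Throughout, $m$ is large, and "with high probability" means with probability at least $1-Cm^{-2s}$.

**LEMMA 1** *Let $N\ge C_0\log m$. Then $\hat f_a-f_a=B_a+\xi_a$, where:*

*(i) With high probability, $\|B_a\|_\infty\le Cb^s$ and $\|\xi_a\|_\infty\le C\sqrt{\nu\log m/(Nb)}$ for all $a$.*

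*(ii) For every fixed continuous path $\omega$ and fixed measurable $q_a:[0,1]\to\mathbb R^d$ with $|q_a|\le1$, the variable $Z=\sum_a\int_0^1q_a(t)\cdot\xi_a(t,\omega_t)\,dt$ is centered and satisfies $E\exp\{NZ^2/(C\nu)\}\le2$.*

On the event in (i), all errors $|\hat f_a-f_a|$ and $|\hat f(t,x,u)-f(t,x,u)|$ are at most

$$\eta=C\Big(b^s+\sqrt{\frac{\nu\log m}{mb^{d+1}}}\Big).\tag{5}$$

This is the usual regression error. Part (ii) says that much of it averages out along a *fixed* path. The difficulty is that the learned policy chooses its paths after seeing the errors.

## 4. Approximate Dynamic Programming

We substitute $\hat f$ into Bellman's equation and solve

$$\partial_t\hat J+\tfrac\nu2\Delta\hat J+\max_{u\in U}\{\hat f\cdot\nabla\hat J+\ell\}-\varrho\,|\nabla\hat J|=0,\qquad\hat J(1,\cdot)=R.\tag{6}$$

The solution is unique for every data set. The learned policy $\hat u(t,x)$ is the maximizer in (6), and its regret is $\mathrm{Reg}(z)=J^*(z)-J^{\hat u}(z)$.

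The safety margin $\varrho$ is zero unless stated otherwise. We use it only for nearly deterministic systems, in the manner of robust dynamic programming [7].

**LEMMA 2** *If $|\hat f(t,x,u)-f(t,x,u)|\le\varrho$ everywhere, then $\sup_z\mathrm{Reg}(z)\le2L\varrho$.*

This is the familiar bound, linear in the model error. Our first theorem gives a quadratic bound that holds for any model estimate. Let $\hat P^u_z$ and $\hat E^u_z$ refer to the estimated dynamics, and define

$$\mathcal E(z)=\max_{u\in\{\hat u,u^*\}}\hat E^u_z\int_t^1\max_a|\hat f_a-f_a|^2(\tau,X_\tau)\,d\tau.$$

**THEOREM 1** *For arbitrary bounded measurable $\hat f_1,\dots,\hat f_M$ and every $z$,*
$$\mathrm{Reg}(z)\le C\,\mathcal E(z)/\nu.$$

The variance of a drift estimate is itself proportional to $\nu$. Thus any estimator with squared uniform error $O(\nu/m)$ has regret $O(1/m)$ at all noise levels. This extends the efficiency of certainty-equivalent control from linear to nonlinear dynamics.

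For the kernel estimate, Theorem 1 and Lemma 2 together give only the exponent $s/(s+d+1)$ in the worst case over $\nu$. To reach the optimal exponent we must show that the averaging in Lemma 1(ii) survives the maximization.

## 5. Optimal Rates and Bandwidth Selection

We begin with the tradeoff at a given bandwidth.

**THEOREM 2** *If $mb^{d+1}\ge C_0\log m$ and $\nu\ge b^{2s}$, then with high probability*

$$\sup_z\mathrm{Reg}(z)\le C\left[\min\Big\{b^s,\frac{b^{2s}}\nu\Big\}+\frac{\log m}{mb^d}\Big(1+\frac\nu b\Big)\right].\tag{7}$$

Let $\mathcal R(m,\nu)$ be the minimax expected regret. The infimum is over all learners, which may know $\nu$ and may return randomized, history-dependent policies. The supremum is over all starting points and all systems satisfying the assumptions.

Our lower bounds hold, for sufficiently large $L$, already for the *additive system*

$$dX_t=(F(t,X_t)+w_t)\,dt+\sqrt\nu\,dW_t,\qquad w_t\in[-\tfrac18,\tfrac18]^d,\qquad\Omega=\tfrac12|w|^2.\tag{8}$$

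This is (1) with the drifts $F,F+e_1,\dots,F+e_d$ and $u=(1-\sum_kw_k,\,w)$. The next theorem is our main result.

**THEOREM 3** *(i) Let $\varepsilon=(\log m/m)^{s/(s+d)}$. For every $\nu\in(0,1]$, the kernel-based policy with a bandwidth*
$$b\asymp\big(\varepsilon\max\{\varepsilon,\nu\}\big)^{1/(2s)}$$
*satisfies $\sup_z\mathrm{Reg}(z)\le C\varepsilon$ with high probability. The margin is $\varrho=\eta$ if $\nu<b^{2s}$, and zero otherwise.*

*(ii) If $s>1$ and $d\ge2$, the method can be tuned so that $E\,\mathrm{Reg}(z)\le Cm^{-s/(s+d)}$ for all $z$ and all $\nu\in(0,1]$.*

*(iii) For the additive system, and all $s\ge1$ and $d\ge1$,*
$$\sup_{0<\nu\le1}\mathcal R(m,\nu)\ge c\,m^{-s/(s+d)}.$$
*This remains true if the rewards are required to be Lipschitz.*

The exponent cannot be seen by fixing the noise level. For fixed $\nu$, (7) gives the rate $(\log m/m)^{2s/(2s+d+1)}$, which is faster when $d\ge2$, but its constant diverges as $\nu\to0$. The next result describes the dependence on small noise.

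**THEOREM 4** *Let $\nu=m^{-\alpha}$ with $\frac1{2s+d-1}<\alpha<\frac{2s+1}d$, and let*

$$\psi=\min\left\{\Big(\frac\nu m\Big)^{\frac s{2s+d+1}},\quad m^{-\frac s{s+d}},\quad\frac1\nu\Big(\frac\nu m\Big)^{\frac{2s}{2s+d}}\right\}.$$

*For all large $m$, kernel-based reinforcement learning achieves expected regret at most $C\psi\log m$. For the additive system, $\mathcal R(m,\nu)\ge c\psi$.*

The three terms give three regimes.

| Noise level | Smallest term | Effect of more noise |
|---|---|---|
| $\nu\le m^{-(s+1)/(s+d)}$ | first | control becomes harder, exactly as regression does |
| $m^{-(s+1)/(s+d)}\le\nu\le m^{-s/(s+d)}$ | second | the rate does not change |
| $\nu\ge m^{-s/(s+d)}$ | third | control becomes easier while regression becomes harder |

The third regime lies in the range of the theorem when $s>1$.

## 6. Bias-Variance Tradeoff in Reinforcement Learning

If two actions are tied and their estimates have standard deviation of order $N^{-1/2}$, a single maximization already creates a bias of order $N^{-1/2}$. This is the second type of bias in [15]. Equation (6) maximizes at every instant, and the number of tied routes is unrestricted. Nevertheless the total bias is much smaller.

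**THEOREM 5** *Let $N\ge C_0\log m$ and $\nu\in(0,1]$. For every $z$ there is a random variable $\zeta$ with $E\zeta=0$ and $E\zeta^2\le C\nu/N$ such that*

$$E\big|\hat J(z)-J^*(z)-\zeta\big|\le C\Big(b^s+\frac1N+\frac{\nu\log m}{Nb}\Big).$$

For $\nu\le b/\log m$, the bias of the value estimate is therefore $O(b^s+1/(mb^d))$. The first term comes from smoothing and the second from maximization.

The centered term $\zeta$ is common to all near-optimal policies and cancels when they are compared. The optimal shrinkage rate on the plateau of Theorem 4, $b\asymp m^{-1/(s+d)}$, thus balances the two *bias* bounds against each other. By Theorem 3(iii), no bias correction can improve the resulting exponent of the regret.

## 7. Conclusions

With a strongly convex action cost, kernel-based reinforcement learning needs about $\varepsilon^{-1-d/s}$ trajectories to reach regret $\varepsilon$ at every noise level, and this is optimal. The rate is exact up to constants when $s>1$ and $d\ge2$, and up to a logarithm otherwise. The curse of dimensionality remains, but the exponent is not the one from regression.

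The analysis uses known rewards, a fixed horizon, continuously observed trajectories, and noise of equal strength in all directions. The lower bound of Theorem 4, unlike that of Theorem 3, uses discontinuous rewards with a Lipschitz value function. Outside the range of Theorem 4 we have not determined the minimax rate at each individual noise level.

## Appendix

### A.1. Assumptions

1. *Each component of each $f_a$ has derivatives in $(t,x)$ up to order $\lceil s\rceil-1$ bounded by $L$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Here $s\ge1$.*

2. *The set $U$ is compact and convex, and $\Omega$ is continuous and strongly convex on $U$. The rewards are known and measurable, and $|r_a|$, $|R|$, $|\nabla R|$ and $|\nabla J^*|$ are at most $L$.*

3. *The $Mm$ sample trajectories have independent uniform starting points and independent driving noises. Trajectory $X^{a,i}$ has drift $f_a$ and noise level $\nu$.*

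4. *The mother kernel $\phi\ge0$ is smooth, supported in the unit ball, and positive on $\{|y|\le1/2\}$. Partition the torus into cubes of side $b/q$, for a large constant integer $q$. A time is regular for action $a$ if every cube holds between $c'N$ and $C'N$ of its trajectories, for suitable constants $c',C'$. The weights vanish at other times.*

Constants may depend on $s,d,M,L,U,\Omega$ and $\phi$.

### A.2. Proofs of Theorems and Lemmata

We use three standard facts.

**(F1)** Suppose that $\mathcal H(t,x,p)$ is measurable, uniformly Lipschitz in $p$, and bounded at $p=0$. Then $\partial_tJ+\frac\nu2\Delta J+\mathcal H(t,x,\nabla J)=0$, with Lipschitz terminal data, has a unique solution with bounded gradient, obtained by Picard iteration in Duhamel's formula. Away from the terminal time it lies in every parabolic Sobolev space $W^{1,2}_p$ with $p<\infty$ [12, Ch. IV]. Itô's formula applies to it along processes with bounded drift and noise $\sqrt\nu\,dW$ [11, §2.10].

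**(F2)** If two path laws $Q,P$ with the same start and noise level have drifts differing by a bounded process $v$, Girsanov's theorem gives
$$\mathrm{KL}(Q\|P)=\frac1{2\nu}E_Q\int|v|^2,\qquad E_P(dQ/dP)^2\le\exp\Big(\frac{T\|v\|_\infty^2}\nu\Big),$$
where $T$ is the length of the time interval.

**(F3)** If $E_P\exp(Y^2/v^2)\le2$, then $|E_QY-E_PY|\le Cv\sqrt{\mathrm{KL}(Q\|P)}$. This is the transportation lemma [2, Lemma 4.18].

**Proof of Lemma 1:** For each Brownian path, the map $X_0\mapsto X_\tau$ is a bijection of the torus which, together with its inverse, is $C$-Lipschitz. Hence the points $X^{a,i}_\tau$ are independent with densities between $c$ and $C$.

By Chernoff's bound, a given time is irregular with probability at most $Cb^{-d}e^{-cN}\le m^{-3s-1}$, for large $C_0$. By Markov's inequality, with high probability the irregular times have measure at most $m^{-s-1}\le b^{s+1}$.

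A polynomial of degree less than $s$ with unit coefficient vector exceeds $c$ in modulus on some ball of fixed radius inside $\{|y|\le1/2\}$. For large $q$, this ball contains a rescaled cube of the partition. So $H\succeq cI$ at regular times. At such times:

- the weights reproduce polynomials of degree less than $s$;
- at most $CN$ of them are nonzero, all belonging to points within distance $b$ of $x$;
- $|k|\le C/N$ and $|\nabla k|\le C/(Nb)$.

Insert $dX=f_a\,d\tau+\sqrt\nu\,dW$ into (4). Let $\xi_a$ be the Brownian part, and let $B_a$ be the remaining part minus $f_a$. Taylor expansion, first in space and then in time, bounds $B_a$ by $Cb^s$. Irregular times add at most $Cb^{-1}b^{s+1}$, since $|K|\le C/b$.

The weights are predictable, and a Brownian integral with quadratic variation at most $v$ is sub-Gaussian with variance proxy $v$. On each time block, $\xi_a$ is a polynomial in rescaled time. Its coefficients have variance proxy $C\nu/(Nb)$, and their increments in $x$ have variance proxy $C\nu|x-x'|^2/(Nb^3)$. Dudley's tail bound [21, Theorem 8.1.6] on each cube of side $b$, followed by a union bound, proves (i).

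For (ii), stochastic Fubini writes $Z$ as a Brownian integral with quadratic variation

$$\nu\sum_a\int_0^1\sum_i\Big|\int_0^1K(t,\tau)\,q_a(t)\,k^{a,i}_\tau(\omega_t)\,dt\Big|^2d\tau.$$

We have $\sum_ik^{a,i}_\tau(x)^2\le C/N$ for every $x$, and $\int|K(t,\tau)|\,dt\le C$. By Minkowski's inequality the display is at most $C\nu/N$. ∎

**Proof of Lemma 2:** By (6),
$$\partial_t\hat J+\tfrac\nu2\Delta\hat J+f(\hat u)\cdot\nabla\hat J+\ell(\hat u)\ge0,$$
so $J^{\hat u}\ge\hat J$.

Now run the diffusion with drift $\hat f(u^*)-\varrho\nabla\hat J/|\nabla\hat J|$, where $0/0=0$, and let it collect $\ell(u^*)$ and $R$. By (6) its expected reward is at most $\hat J$. Its drift is within $2\varrho$ of $f(u^*)$, so by (2) the same reward is at least $J^*-2L\varrho$. ∎

**Proof of Theorem 1:** Let $\hat J^u$ be the value of a policy $u$ in the estimated model. Applying Itô's formula to $J^*$ in that model gives

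$$\hat J^u(z)=J^*(z)+\hat E^u_z\int_t^1\big[(\hat f-f)\cdot\nabla J^*-A\big](\tau,X_\tau,u_\tau)\,d\tau.$$

Define

$$\Phi=\int_t^1(\hat f-f)(\tau,X_\tau,u^*)\cdot\nabla J^*\,d\tau,\qquad G(z)=\hat E^{\hat u}_z\int_t^1A\,d\tau,\qquad D^2=\hat E^{\hat u}_z\int_t^1|\hat u-u^*|^2d\tau,$$

with both feedbacks evaluated at $(\tau,X_\tau)$. By (3), $D^2\le CG$. Since $\hat J=\hat J^{\hat u}$, Cauchy–Schwarz yields

$$\big|\hat J-J^*-\hat E^{\hat u}\Phi+G\big|\le CD\sqrt{\mathcal E}.\tag{A.1}$$

Also $\hat J\ge\hat J^{u^*}=J^*+\hat E^{u^*}\Phi$. Therefore

$$G\le\hat E^{\hat u}\Phi-\hat E^{u^*}\Phi+CD\sqrt{\mathcal E}.\tag{A.2}$$

For probability densities $p,p'$ we have $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$. Hence
$$\Big|\int\Phi\,(p-p')\Big|^2\le2\,\mathrm{KL}(p\|p')\int\Phi^2(p+p').$$
Both second moments of $\Phi$ in (A.2) are at most $C\mathcal E$, and (F2) gives $\mathrm{KL}(\hat P^{\hat u}\|\hat P^{u^*})\le C(D^2+\mathcal E)/\nu$. Thus $G\le C\sqrt{(G+\mathcal E)\mathcal E/\nu}$, which implies $G\le C\mathcal E/\nu$.

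Finally, $0\le\int A\,d\tau\le C$ and $p\le2p'+2(\sqrt p-\sqrt{p'})^2$. By (3) and (F2),
$$\mathrm{Reg}\le2G+C\,\mathrm{KL}(\hat P^{\hat u}\|P^{\hat u})\le C\mathcal E/\nu.\qquad∎$$

**Proof of Theorem 2:** Split $\Phi=Y+Z_t$ according to $\hat f-f=B+\xi$. Given the data, $Z_t$ is a function of the path. Let $\sigma_z$ be the infimum of the numbers $\sigma$ with
$$E^*_z\exp\{Z_t^2/(\nu\sigma^2)\}\le2.$$

*(i): The size of $\sigma_z$.* The objects $u^*$, $\nabla J^*$ and $P^*_z$ do not depend on the data. By Lemma 1(ii) and Fubini's theorem, for a suitable $C_1$ the variable
$$\Theta_z=E^*_z\exp\{NZ_t^2/(C_1\nu)\}$$
satisfies $E\Theta_z\le2$. Jensen's inequality gives $\sigma_z^2\le C_1\log_2(2\Theta_z)/N$, and so

$$E\sigma_z^2\le C/N.\tag{A.3}$$

We claim that, with high probability,

$$\sup_z\sigma_z^2\le C\log m/N.\tag{A.4}$$

Let $h=1/\lceil m/\nu\rceil$ and $t_j=jh$. Since $\nu\ge b^{2s}\ge m^{-2s}$, Markov's inequality shows that with high probability $\sum_j\int\Theta_{(t_j,y)}\,dy\le m^C$. Work on this event and on that of Lemma 1(i).

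A time interval of length $2h$ contributes at most $Ch\|\xi\|_\infty\le C\sqrt{\nu/N}$ to $Z_t$. This settles the case $t>1-2h$. Otherwise choose $t_j\in[t+h,t+2h]$. By (F2), Cauchy–Schwarz and the bound on the heat kernel,
$$E^*_z\,g(X_{t_j})\le C(\nu h)^{-d/4}\|g\|_{L^2(\mathbb T^d)}\quad\text{for all }g\ge0.$$
Take $g(y)=\Theta_{(t_j,y)}^{1/2}$. The Markov property gives
$$E^*_z\exp\frac{NZ_t^2}{4C_1\nu}\le C\,E^*_z\exp\frac{NZ_{t_j}^2}{2C_1\nu}\le C\,E^*_z\,g(X_{t_j})\le m^C.$$
Another application of Jensen's inequality proves (A.4).

*(ii): The gap under the estimated dynamics.* On the event of Lemma 1(i) we have $|Y|\le Cb^s$ and $\mathcal E\le\eta^2$. By (F2), both $\hat P^{\hat u}_z$ and $\hat P^{u^*}_z$ have relative entropy at most $C(D+\eta)^2/\nu$ with respect to $P^*_z$. If $Q$ is either of them, (F3) gives

$$|E_QZ_t-E^*_zZ_t|\le C\sigma_z(D+\eta),\qquad|E_QY-E^*_zY|\le Cb^s\min\Big\{1,\frac{D+\eta}{\sqrt\nu}\Big\}.\tag{A.5}$$

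The noise level has cancelled from the first bound. Insert (A.5) into (A.2), use $D^2\le CG$, and absorb the terms containing $D$ by Young's inequality. The result is

$$G(z)\le C\big(\sigma_z^2+\eta^2+\min\{b^s,b^{2s}/\nu\}\big).\tag{A.6}$$

Note that (A.3), (A.5) and (A.6) need only $N\ge C_0\log m$.

*(iii): Transfer to the true dynamics.* Let $\bar G=\sup_zG(z)$. Since $A\ge0$, the Markov property gives
$$\hat E^{\hat u}_z\Big(\int_t^1A\,d\tau\Big)^2=2\,\hat E^{\hat u}_z\int_t^1A\cdot G(\tau,X_\tau)\,d\tau\le2G(z)\bar G.$$
The hypotheses of the theorem imply $\eta^2\le C\nu$. By (F2), the density $dP^{\hat u}_z/d\hat P^{\hat u}_z$ then has variance at most $C\eta^2/\nu$. From (3) and Cauchy–Schwarz,

$$\mathrm{Reg}(z)\le G(z)+C\sqrt{\frac{\eta^2}\nu G(z)\bar G}\le2G(z)+C\frac{\eta^2}\nu\bar G.\tag{A.7}$$

Combining (5), (A.4), (A.6) and (A.7) proves (7). ∎

**Proof of Theorem 3, parts (i) and (ii):** For (i), take a sufficiently large constant in the definition of $b$. Since $m\varepsilon^{(d+1)/s}=\varepsilon^{1/s-1}\log m$, we have $mb^{d+1}\ge C_0\log m$.

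If $\nu<b^{2s}$, then $\nu\le\varepsilon$ and $\eta\le Cb^s\le C\varepsilon$, so Lemma 2 applies.

Otherwise we use (7). Its first term and the term $\log m/(mb^d)$ are at most $C\varepsilon$. With $\bar\nu=\max\{\varepsilon,\nu\}$, the remaining term satisfies

$$\frac{\nu\log m}{mb^{d+1}}\le C\varepsilon\,\bar\nu^{\,1-1/s}\,(\varepsilon/\bar\nu)^{(d-1)/(2s)}\le C\varepsilon.\tag{A.8}$$

For (ii), use the same bandwidth formula with $\varepsilon=m^{-s/(s+d)}$. Since $s>1$, the quantity $mb^{d+1}$ grows like a positive power of $m$.

If $\nu<\varepsilon^2\log m$, then $\eta\le C\varepsilon$, and we use Lemma 2 with $\varrho=\eta$.

Otherwise take $\varrho=0$. The middle expression in (A.8) acquires a factor $\log m$. Its last two factors are together at most a positive power of $\varepsilon$, because $s>1$ and $d\ge2$. Hence $\eta^2\le C\varepsilon$. Moreover $\eta^2/\nu\le C/\log m$, and $\bar G\le C\varepsilon\log m$ with high probability. Take expectations in (A.7), using (A.3), (A.6) and the boundedness of the regret. This gives $E\,\mathrm{Reg}(z)\le C\varepsilon$. ∎

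**The hard instances.** Both lower bounds use the following additive systems, started at $z=(0,0)$. Coordinates are taken in $[-1/2,1/2)$, and $\nu$ is always of the order of a negative power of $m$.

Fix smooth functions $\chi$ and $\varphi$ with values in $[0,1]$. The function $\chi$ is supported in $(1/2,1)$ and has integral $1/4$. The function $\varphi$ is radial, equals one for $|y|\le1/2$, and vanishes for $|y|\ge1$.

Let $\varepsilon=b^s$, where $b$ now denotes a small length, and divide time into $n\le1/b$ equal blocks. For $j=0,\dots,n-1$ put

$$h_j(t,x)=\chi(nt-j)\Big[\varphi\Big(\frac{x-\gamma(t)e_1}b\Big)-\varphi\Big(\frac{x+\gamma(t)e_1}b\Big)\Big],\qquad O_j=n\int_0^1h_j(t,X_t)\,dt.$$

Unless stated otherwise, $\gamma=2b$. Thus $|O_j|\le1/4$.

Draw independent uniform signs $S_j$ and let $F=\varepsilon\sum_jS_jh_j\,e_1$. Its derivatives of order $l$ are $O(b^{s-l})$, so Assumption 1 holds.

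The rewards do not depend on $S$. The terminal reward is smooth and equals $x_1$ for $|x_1|\le1/4$. For a bounded reference control $w^0(t,x)$, the reward rate is
$$\ell=-w_1-\tfrac12|w-w^0|^2,$$
which has the form required in Section 2. Every policy keeps $|x_1|\le1/4$ except with probability $O(e^{-c/\nu})$. Up to an error of that order, which we neglect, its value is

$$\frac\varepsilon n\,E\sum_jS_jO_j-\frac12E\int_0^1|w-w^0|^2dt.\tag{A.9}$$

Fix a learner. Let $Q$ be the joint law of $S$, the data, and one path run under the learned policy. Let $Q_0$ be the same law with $F$ replaced by zero. Sample trajectories have bounded densities, and $F(t,\cdot)$ is supported on a volume $Cb^d$. In all our applications $mb^d\ge1$, so (F2) gives

$$\mathrm{KL}(Q\|Q_0)\le I:=Cmb^d\varepsilon^2/\nu.$$

Under $Q_0$ the signs are independent of the path, so $\sum_jS_jO_j$ is centered and sub-Gaussian with variance proxy $n/16$. By (F3),

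$$\frac\varepsilon n\,E_Q\sum_jS_jO_j\le C\varepsilon\sqrt{I/n}.\tag{A.10}$$

It remains to show that an agent who knows $S$ does better.

**Proof of Theorem 3, part (iii):** Take $w^0=0$, so the rewards are Lipschitz. We first fix a small constant $\kappa$. We then set $\varepsilon=\kappa'm^{-s/(s+d)}$, with $\kappa'$ small enough depending on $\kappa$.

*The case $s<2$.* Let $v=\kappa\sqrt\varepsilon$, $n=\lfloor v/b\rfloor$ and $\nu=\kappa vb$. Then $n\to\infty$ and $n\nu\ge\kappa^3\varepsilon/2$. Hence $I/n\le C\kappa^{-3}m\varepsilon^{1+d/s}$, and by (A.10) the learner's average value is at most $\varepsilon/16$.

Let $\omega$ be the piecewise linear path that starts at zero and rests at $2bS_je_1$ during the second half of block $j$. Its speed is at most $8v$. An informed agent uses
$$w=\dot\omega-F-v\,\frac{X-\omega}{|X-\omega|},$$
which is feasible for large $m$. Itô's formula for $|X-\omega|^2$ gives $E\int|X-\omega|\,dt\le d\nu/(2v)$. So the expected time spent farther than $b/2$ from $\omega$ is at most $d\kappa$. By (A.9),
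$$J^*(0,0)\ge\varepsilon(1/4-2d\kappa)-C(v^2+\varepsilon^2)\ge\varepsilon/8.$$

*The case $s\ge2$.* Let $n=1$, $\gamma(t)=4bt$ and $\nu=\kappa\varepsilon\le\kappa b^2$. Add $4b|x_1|$ to the terminal reward.

The informed control $w=4bS_0e_1-F$ produces $X_t=4bS_0te_1+\sqrt\nu W_t$. By Chebyshev's inequality, $E\,S_0O_0\ge1/4-8d\kappa$. The added terminal reward has mean at least $16b^2$, and the control costs $8b^2+o(\varepsilon)$. Hence $J^*(0,0)\ge8b^2+\varepsilon/5$.

For any policy, $F$ changes the added terminal reward by at most $4b\varepsilon$. By Girsanov's theorem and the Gibbs variational inequality, that reward minus the control cost therefore has mean at most
$$4b\varepsilon+\nu\log E\exp\big(4b|g|/\sqrt\nu\big)\le4b\varepsilon+8b^2+\nu\log2,$$
where $g$ is standard normal. Since $I\le C\kappa^{-1}m\varepsilon^{1+d/s}$, (A.10) bounds the learner's average value by $8b^2+\varepsilon/10$.

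In both cases some $S$ has expected regret at least $\varepsilon/16$. ∎

For Theorem 4 we need a reference control that passes through a fork in every block. Let $\theta=1/32$ and $w^0_k=-\theta\,\mathrm{sgn}\,x_k$. The only exception is that, after the first quarter of each block,
$$w^0_1=-\theta\,\mathrm{sgn}(x_1)\,\mathrm{sgn}(|x_1|-2b).$$

**LEMMA 3 (FORK LEMMA)** *Suppose that $nb\le c_0$ for a small constant $c_0$, and that $b\ge\nu\log^2m$. Then $|\nabla J^*|\le C$ for every $S$, and*
$$E_S\,J^*(0,0)\ge c\min\{\varepsilon,\varepsilon^2/(n\nu)\}-\varepsilon^2.$$

**Proof:** *(i): The gradient bound.* First mollify $w^0$ in $x$. For fixed $\nu$, the value functions converge as the mollification is removed, by (F2) and bounded convergence. It therefore suffices to prove a bound independent of the mollification.

The function $w^0_k$ depends only on $(t,x_k)$, and its jumps lie at four or fewer fixed locations. So $|\partial_kw^0_k|\le\mu(x_k)$ for a periodic function $\mu$ with $\int\mu\le C$.

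Differentiate (2) in $x_k$. Along the optimal path, $\partial_kJ^*$ is a martingale plus a drift of size at most
$$C\mu(x_k)+C\|\nabla J^*(\tau,\cdot)\|_\infty.$$
Start at a point where $\partial_kJ^*>2$. Stop at the first time $T$ when $\partial_kJ^*=2$, or at time one. Before $T$ the optimal $w_k$ equals $1/8$, so the $k$th coordinate $X^{(k)}$ has drift in $[1/16,1/4]$.

Let $\Lambda$ be a periodic solution of $\frac\nu2\Lambda''+\frac1{16}\Lambda'=\mu-\int\mu$. Then $\Lambda'/16$ is the convolution of $\mu-\int\mu$ with an exponential probability density. Hence $\Lambda'\ge-C$, and $\Lambda$ has oscillation at most $C$. Itô's formula for $\Lambda(X^{(k)})$ gives $E\int_t^T\mu(X^{(k)}_\tau)\,d\tau\le C$. Consequently,
$$\partial_kJ^*(t,x)\le C+C\int_t^1\|\nabla J^*(\tau,\cdot)\|_\infty\,d\tau.$$
The same argument bounds $-\partial_kJ^*$, and Gronwall's inequality completes this part.

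*(ii): An informed policy.* Let $P^0$ be the law with drift $w^0$. Let $\bar O_j$ and $V_j$ be the conditional mean and variance of $O_j$ under $P^0$, given the path up to time $j/n$. For a small $p>0$, define a law $P^S$ by the density
$$\prod_j\big(1+pS_j(O_j-\bar O_j)\big).$$

On block $j$, the function $g_j(t,x)=E^0_{t,x}\int_t^{(j+1)/n}nh_j\,d\tau$ is bounded by one, vanishes at the end of the block, and solves
$$\partial_tg_j+\tfrac\nu2\Delta g_j+w^0\cdot\nabla g_j+nh_j=0.$$
After both variables are divided by $\nu$, this equation has unit noise, bounded drift and a source bounded by $n\nu\le1$. Duhamel's formula then gives $|\nabla g_j|\le C/\nu$ in the original variables.

By Girsanov's theorem, $P^S$ has drift $w^0+\beta$ with $|\beta|\le2p\nu|\nabla g_j|$. This is at most $\theta/4$ when $p\le p_0$, for a small constant $p_0$. The feasible control $w=w^0+\beta-F$ therefore realizes $P^S$.

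Relative entropy is at most the $\chi^2$-divergence. Applying this in each block, the cost in (A.9) is at most
$$E\int|\beta|^2+\varepsilon^2\le2\nu p^2\sum_jEV_j+\varepsilon^2.$$
Also $E\,S_jO_j=E\,S_j\bar O_j+p\,EV_j$. The first term averages to zero, because the path before block $j$ is independent of $S_j$. With $p=\min\{p_0,\varepsilon/(4n\nu)\}$, the average value is at least
$$\tfrac12\varepsilon p\min_jEV_j-\varepsilon^2.$$

*(iii): The variance at a fork.* We show that $EV_j\ge c$. Since $b\ge\nu\log^2m$, a scalar Brownian motion $W'$ satisfies, with probability $1-o(1)$,
$$\sqrt\nu\,|W'_t-W'_{t'}|\le\frac b{4d}+\frac\theta4|t-t'|\qquad\text{for all }t,t'\in[0,1].$$
This follows from the exponential martingale inequality and a union bound over a grid of mesh $\nu$.

Apply this bound to each coordinate under $P^S$. Outside $[-2b,2b]$ the drift points inward with speed at least $3\theta/4$. So all coordinates remain in $[-3b,3b]$ with probability $1-o(1)$.

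Now start a block at such a point under $P^0$. Apply the same bound to each coordinate, and to the Brownian motion driving $|X^{(1)}|$ in Tanaka's formula. If $c_0$ is small, then with probability $1-o(1)$:

- $X^{(1)}$ hits zero during the first quarter of the block;
- throughout the second half, $|X^{(1)}|$ is within $b/(4d)$ of $2b$, and the other coordinates are within $b/(4d)$ of zero.

On this event $O_j=\pm1/4$. Reflecting the first coordinate after it hits zero preserves the law and changes the sign of $O_j$. Thus $V_j=1/16-o(1)$ at all such starting points. ∎

**Proof of Theorem 4:** *Upper bounds.* In the first regime use Lemma 2 with $b\asymp(\nu/m)^{1/(2s+d+1)}$ and $\varrho=\eta$. The condition $\alpha<(2s+1)/d$ ensures $N\ge C_0\log m$. In the second regime use Theorem 3(i).

In the third regime $s>1$, and we take $b\asymp(\nu/m)^{1/(2s+d)}$. Then $b\ge cm^{-1/(s+d)}$ and $b^{2s}\le\nu\le b$, so Theorem 2 applies and gives $C\psi\log m$. Exceptional events contribute $O(m^{-2s})=o(\psi)$.

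*Lower bound for $\alpha>s/(s+d)$.* For a small constant $\kappa$, take
$$\varepsilon=\kappa\psi,\qquad n=\lfloor\min\{c_0/b,\ \varepsilon/\nu\}\rfloor.$$
Both $mb^d$ and $\varepsilon/\nu\le b/\nu$ grow like positive powers of $m$. Lemma 3 therefore applies and gives $E_SJ^*(0,0)\ge c\varepsilon$, with $c$ independent of $\kappa$. On the other hand,
$$I/n\le C\max\big\{m\varepsilon^{2+(d+1)/s}/\nu,\ m\varepsilon^{1+d/s}\big\}\le C\kappa.$$
By (A.10), the average regret is at least $c\varepsilon/2$ when $\kappa$ is small.

*Lower bound for $\alpha\le s/(s+d)$.* Take $n=1$ and $b=\kappa(\nu/m)^{1/(2s+d)}$. Then $mb^d\ge1$, $\varepsilon\le\nu$ and $I\le C\kappa$. Since $\alpha>1/(2s+d-1)$, we also have $b\ge\nu\log^2m$. Lemma 3 gives $E_SJ^*(0,0)\ge c\varepsilon^2/\nu$.

Here (A.10) is too crude. Include the learner's randomization in the data $\mathcal D$. Let $o_S$ be the mean of $O_0$ given $S$ and $\mathcal D$. Let $o$ be its mean under the same policy with $F$ removed, so that $o$ depends on $\mathcal D$ alone. Let $\Gamma$ be the learner's average cost in (A.9).

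By symmetry $E^0O_0=0$. Pinsker's inequality and (F2) give
$$|o_S-o|\le\frac\varepsilon{\sqrt\nu},\qquad Eo_S^2\le C\,\frac{\Gamma+\varepsilon^2}\nu,\qquad E\big[E(S_0\mid\mathcal D)^2\big]\le2I.$$
The last bound holds because the mutual information of $S_0$ and $\mathcal D$ is at most $I$. By Cauchy–Schwarz, the learner's average value is
$$\varepsilon E[S_0o_S]-\Gamma\le C\varepsilon\sqrt{\frac{I(\Gamma+\varepsilon^2)}\nu}+\frac{\varepsilon^2}{\sqrt\nu}-\Gamma\le C(I+\sqrt\nu)\frac{\varepsilon^2}\nu.$$
For small $\kappa$ and large $m$, the average regret is at least $c\varepsilon^2/(2\nu)$, which is a constant multiple of $\psi$. ∎

**Proof of Theorem 5:** Put $\zeta=E^*_zZ_t$, with $Z_t$ as in the proof of Theorem 2. By Lemma 1(ii), Fubini's theorem and Jensen's inequality, $E\zeta=0$ and $E\zeta^2\le C\nu/N$.

On the event of Lemma 1(i), the bounds (A.1), (A.5) and (A.6) give
$$|\hat J-J^*-\zeta|\le G+CD\eta+C\sigma_z(D+\eta)+Cb^s\le C(\sigma_z^2+\eta^2+b^s).$$
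By (A.3) and (5), the expectation of the right side has the stated order.

Off this event we use $|\hat J-J^*|\le C$, which holds because the rewards are bounded. By Cauchy–Schwarz, the exceptional event contributes at most $Cm^{-s}\le C/N$. ∎
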